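\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\Bres}{B_{\mathrm{res}}}
\newcommand{\Bout}{B_{\mathrm{out}}}
\newcommand{\Wout}{W_{\mathrm{out}}}
\newcommand{\itemst}[1]{\smallskip\noindent$\bullet$ \textbf{#1}}

\title{Overparameterized Convolutional Residual Networks on Low Dimensional Manifolds:\\ A Short Proof of the Excess Risk Bound}
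\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A residual network with bounded weight norms can generalize however many blocks it has. Zhang et al.\ (2023) proved this for ConvResNeXts that learn a Besov function on a low dimensional manifold under the logistic loss. We give a short and elementary proof of their theorem. Their bound contains a term that is exponentially small in the depth $L$ of a block, so it suffices to work at the single accuracy $e^{-L}$, where factors $C^L$ are harmless. Approximation then reduces to rescaled copies of one network, and estimation to one union bound. The proof covers all Besov parameters with $\alpha>d/p$, and it doubles the exponent of the rate.
\end{abstract}

\section{Introduction}

Networks used for classification often have far more parameters than training samples, so risk bounds that count parameters say nothing about them. \citet{zhang2023} obtained a bound that holds in this regime for ConvResNeXts \citep{xie2017}, the convolutional residual networks with $N$ residual blocks of $M$ parallel paths each. Suppose that the inputs lie on a $d$-dimensional manifold in $\R^D$ and that the log-odds belong to the Besov space $B^\alpha_{p,q}$. Let each path have $w$ channels, kernel size $K$ and depth $L=L'+\lceil D/(K-1)\rceil-1$. Their main result (Theorem~2 there) bounds the excess logistic risk of the norm-constrained empirical risk minimizer on $n$ samples by
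\begin{equation}\label{eq:source}
\tilde O\big((A/n)^{\gamma}\big)+O\big(e^{-cL'}\big),
\end{equation}
where $\tilde O$ hides logarithms, $c>0$ is a constant, and
\begin{equation}\label{eq:Agamma}
A=K^{-\frac{2}{L-2}}\,w^{\frac{3L-4}{L-2}}\,L^{\frac{3L-2}{L-2}},\qquad
\gamma=\frac{(\alpha/d)(1-2/L)}{2(\alpha/d)(1-1/L)+1-2/(pL)}.
\end{equation}
The product $MN$ has to be large enough, but has no upper limit.

The original proof uses a good deal of machinery. For approximation, it imports a sparse spline approximation theorem with weighted coefficient bounds, combines separate networks for splines, distances, indicators and products, and converts the result to convolutional form. For estimation, it bounds covering numbers at all scales, passes to a star-shaped class, and finds a critical radius by Dudley's integral, in order to apply a localization theorem from \citet{wainwright2019}.

\subsection{Main Results}

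We reprove \eqref{eq:source} from one observation. The weight constraint affects both approximation and estimation only through $L$-th roots, so a factor $C^L$ costs only a constant. Because of the second term in \eqref{eq:source}, no accuracy finer than $e^{-L}$ is needed, and so the accuracy is itself such a factor. This has the following consequences.

\itemst{} The approximating network is made of rescaled copies of a single network. We select them by thresholding spline coefficients, and we need only know that the weights of that one network are bounded.

\itemst{} We cover the network class once, at accuracy $e^{-L}$, and finish with Markov's inequality. Chaining and local complexities are not used.

\itemst{} The conclusion is stronger: $\gamma$ is replaced by $2\gamma$ (Corollary~\ref{cor:source}). We also make the dependence on $K$ explicit, since the constant in \eqref{eq:source} cannot be uniform over all $K$ and $n$.

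\smallskip
We cite two classical facts about Besov spaces: their independence of the atlas, and their B-spline expansion. Every statement about networks or learning that we use is proved here.

\subsection{Related Works}

The closest work is \citet{zhang2023}. We keep its division into approximation and covering, and its idea of deleting blocks of small norm. That idea builds on \citet{zhangwang2023}, who showed that weight decay on parallel networks acts as an $\ell_{2/L}$ penalty, and who used a cover of a single radius for the squared loss.

Our construction also borrows from earlier approximation results. The atlas is that of \citet{liu2021}. Keeping geometrically fewer splines at finer levels is the method of \citet{dung2011}, which \citet{suzuki2019} brought to ReLU networks. Squaring by iterated tent maps is due to \citet{yarotsky2017}. From \citet{oono2019} we take the computation of linear maps by convolutions, and the use of separate input and output channels; see also \citet{yang2024}.

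Obtaining fast rates from the fact that a likelihood ratio has mean one is a classical device. General treatments are given by \citet{mehta2014} and \citet{grunwald2020}.

\smallskip
\noindent\textbf{Roadmap.} Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:theory} states the results. Section~\ref{sec:overview} outlines the argument and proves the covering bound. Section~\ref{sec:dis} comments on scope, and two short appendices complete the proofs.

\section{Preliminaries}\label{sec:prelim}

We write $\sigma(z)=\max\{z,0\}$, $|x|$ for the Euclidean norm, and $B(x,r)$ for an open ball in $\R^D$.

\subsection{Smooth manifold}

Let $\cM\subset\R^D$ be a compact smooth submanifold of dimension $d$. By compactness there is $r>0$ such that, for every $x\in\cM$, the orthogonal projection onto the tangent space at $x$ is a chart on $\cM\cap B(x,2r)$. Cover $\cM$ by balls $B(c_i,r)$ with $c_i\in\cM$, $1\le i\le C_\cM$, and take a smooth partition of unity $\{\rho_i\}$ on $\cM$ with $\operatorname{supp}\rho_i\subset B(c_i,r)$. Let the columns of $V_i$ be an orthonormal basis of the tangent space at $c_i$, and put
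\[
U_i=\cM\cap B(c_i,2r),\qquad \phi_i(x)=\frac{V_i^\top(x-c_i)}{4r}+\Big(\frac12,\dots,\frac12\Big).
\]
Each $\phi_i$ is an affine map on $\R^D$, and its restriction to $U_i$ is a chart with values in $[0,1]^d$.

\subsection{Besov functions on a smooth manifold}

Let $0<p,q\le\infty$ and $d/p<\alpha<\infty$, and fix an integer $m>\alpha$. On a Euclidean domain, $B^\alpha_{p,q}$ is the usual Besov space defined by moduli of smoothness. Since $\alpha>d/p$, we may and do take its elements to be continuous.

\begin{definition}\label{def:besov}
For $f:\cM\to\R$, let $g_i=(f\rho_i)\circ(\phi_i|_{U_i})^{-1}$, extended by zero to $\R^d$. Set $\|f\|_{B^\alpha_{p,q}(\cM)}=\sum_i\|g_i\|_{B^\alpha_{p,q}(\R^d)}$.
\end{definition}

Any other finite smooth atlas and partition of unity give an equivalent quasi-norm \citep[Chapter~7]{triebel1992}. The tensor product B-spline of degree $m$ is
\begin{equation}\label{eq:spline}
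\psi(u)=\prod_{l=1}^d\ \frac1{m!}\sum_{j=0}^{m+1}(-1)^j\binom{m+1}{j}\sigma(u_l-j)^m .
\end{equation}
It takes values in $[0,1]$ and vanishes outside $(0,m+1)^d$.

\begin{proposition}[{\citealp[Section~5]{devore1988}}]\label{prop:dp}
Every $g\in B^\alpha_{p,q}([0,1]^d)$ has an expansion on $[0,1]^d$ of the form
\[
g(u)=\sum_{k\ge0}\ \sum_{s\in\{-m,\dots,2^k-1\}^d}a_{k,s}\,\psi(2^ku-s),\qquad
\|(a_{k,s})_s\|_{\ell_p}\le C\,2^{-k(\alpha-d/p)}\|g\|_{B^\alpha_{p,q}},
\]
where $C$ depends only on $d,m,\alpha,p,q$.
\end{proposition}

The coefficient bound shows that the series converges absolutely and uniformly.

\subsection{Architecture of ConvResNeXt}

We use the architecture of \citet{zhang2023}. It has no biases; instead the input is extended to $\bar x=(x,1)\in\R^{D+1}$. Signals are arrays with $D+1$ rows and $w$ columns, and the columns are called channels. A kernel $W\in\R^{w\times K\times w}$, with $K\ge2$, acts by
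\[
(W\star z)_{i,j}=\sum_{k=1}^K\sum_{l=1}^w W_{j,k,l}\,z_{i+k-1,l},
\]
where rows beyond the last are zero. We call $k$ the tap. Smaller kernels and fewer channels are obtained by setting weights to zero. Each row of $z$ enters at most $K$ rows of the output, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:conv}
\|W\star z\|_\Fr\le\sqrt K\,\|W\|_\Fr\|z\|_\Fr .
\end{equation}

\begin{definition}
A building block is a map $F(z)=W_L\star\sigma(W_{L-1}\star\cdots\sigma(W_1\star z))$. A residual block is the identity plus a sum of $M$ building blocks. A ConvResNeXt applies $N$ residual blocks in turn to $[\bar x,0,\dots,0]$, and returns the inner product $f(x)$ of the result with an array $\Wout$.
\end{definition}

The proofs are unchanged if $\Wout$ may read only the first row.

\section{Theory}\label{sec:theory}

We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\cM\times\{0,1\}$. The law of $x$ is arbitrary, and
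\[
\mathbb P(y\mid x)=e^{-\cL(f^*(x),y)},\qquad\text{where }\ \cL(z,y)=\log(1+e^z)-yz
\]
is the logistic loss. This loss is $1$-Lipschitz in $z$.

\begin{assumption}\label{ass}
$\|f^*\|_{B^\alpha_{p,q}(\cM)}\le C_\Fr$, where $0<p,q\le\infty$ and $d/p<\alpha<\infty$, and $0\le f^*\le1$.
\end{assumption}

The range $[0,1]$ is the normalization of \citet{zhang2023}, who impose it on the networks and, in their proof, on the target. Let $\cF$ be the class of ConvResNeXts, with building blocks indexed by $j$, such that
\[
\sum_{j=1}^{MN}\sum_{\ell=1}^L\|W^{(j)}_\ell\|_\Fr^2\le\Bres,\qquad
\|\Wout\|_\Fr^2\le\Bout,\qquad 0\le f\le1\ \text{ on }\cM .
\]
The excess risk of $f$ is $\cE(f)=\E[\cL(f(x),y)-\cL(f^*(x),y)]$, and $\cE_n(f)$ is the corresponding sample average. Let $\hat f$ be any minimizer over $\cF$ of the empirical risk, or equivalently of $\cE_n$. We take
\begin{equation}\label{eq:arch}
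\begin{gathered}
L=L'+L_0-1,\qquad L'\ge3,\qquad L_0=\Big\lceil\frac D{K-1}\Big\rceil,\qquad w\ge C_1(dm+D),\\
\Bres=C_2L/K,\qquad \Bout=(KR)^L .
\end{gathered}
\end{equation}
Here $C_1$ is a large absolute constant and $C_2>0$ is any fixed number. The parameter $R$ is a way of writing $\Bout$; it measures how many blocks the weight budget can pay for.

Throughout, $c=1/(m+d)$, and $\|\cdot\|_\infty$ is the supremum norm on $\cM$. The letter $C$ denotes constants, varying from line to line, that depend only on $C_\Fr,C_2,d,m,\alpha,p,q$ and on the geometric quantities $C_\cM$, $r$ and $\max_\cM|x|$. They do not depend on $n,D,K,w,L,M,N$ or $R$.

\subsection{Approximation theory}

\begin{theorem}\label{thm:app}
Under Assumption~\ref{ass} and \eqref{eq:arch}, with $R\ge1$, there is $f_0\in\cF$ such that
\[
\|f_0-f^*\|_\infty\le C\big(\min\{R,MN\}^{-\alpha/d}+e^{-cL'}\big).
\]
\end{theorem}

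This takes the place of Theorem~1 of \citet{zhang2023}, which requires $p,q\ge1$ and $\alpha>d/p+1$. Their statement has a further logarithmic factor in the exponent of the second term. It plays no part in \eqref{eq:source}, and we do not claim it.

\subsection{Estimation theory}

\begin{theorem}\label{thm:est}
Under Assumption~\ref{ass} and \eqref{eq:arch}, with $R\ge1$, for every $t>0$ we have with probability at least $1-e^{-t}$
\[
\cE(\hat f)\le C\Big(\min\{R,MN\}^{-2\alpha/d}
+\frac{w^2KL^2(KR)^{\frac L{L-2}}\log(wKLR)+t}{n}+e^{-cL'}\Big).
\]
\end{theorem}

Substituting the parameters of \citet{zhang2023} gives their theorem with twice the exponent. We may assume $n\ge A$, since $\cE\le1$ on $\cF$.

\begin{corollary}\label{cor:source}
Suppose that Assumption~\ref{ass} and \eqref{eq:arch} hold. Let $A,\gamma$ be as in \eqref{eq:Agamma}, let $n\ge A$ and $\kappa\ge1$, and suppose that
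\[
MN\ge P:=(n/A)^{\gamma d/\alpha},\qquad \Bout=(\kappa K)^LP^{L-2/p}.
\]
Put $\Gamma=\max\{1,\kappa K^2/(wL)\}^{L/(L-2)}$. Then, with probability at least $1-\exp(-n^{1-2\gamma})$ and also in expectation,
\[
\cE(\hat f)\le C\,\Gamma\Big(\frac An\Big)^{2\gamma}\log(wKL\kappa P)+Ce^{-cL'} .
\]
\end{corollary}

Some remarks relate this to \eqref{eq:source}.

\itemst{The original parameters are covered:} our $P$ is the value chosen in the proof of \citet{zhang2023}, who require $MN\ge C_\cM P$. Their budget $\Bout$ is a constant multiple of $((dm+D)LK)^L(C_\cM P)^{L-2/p}$, which is the case $\kappa\asymp(dm+D)L$. For every $\kappa\le CwL$ we have $\Gamma\le CK^{2L/(L-2)}\le CK^6$. Thus, for each kernel size, \eqref{eq:source} holds for all admissible $n,w,L,M,N$, with their budget or any smaller one down to $\kappa=1$.

\itemst{Dependence on the kernel size:} we obtain \eqref{eq:source} with a constant independent of $K$ whenever $n\ge A\Gamma^{1/\gamma}$. In particular, this is so for all $n$ if $\kappa=1$ and $K^2\le wL$. Some such condition is necessary. Indeed, fix $n$ and $w$, take $L'$ large, and let $K\to\infty$. Then $A\to0$ polynomially, so with a uniform constant \eqref{eq:source} would become arbitrarily small. But no estimator based on $n$ samples has arbitrarily small excess risk for each of two different constant targets.

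\itemst{A faster rate:} the exponent $2\gamma$ does not conflict with the lower bound $n^{-\alpha/(2\alpha+d)}$ in \citet{zhang2023}. That bound concerns errors that grow linearly in $|f-f^*|$, whereas the excess logistic risk is quadratic near $f^*$.

\smallskip
With logarithmic depth we have $R^{2/(L-2)}=O(1)$ for $R\le n$, so Theorem~\ref{thm:est} yields the following.

\begin{corollary}
In Theorem~\ref{thm:est}, fix $D,K,w$ and take $L'=3+\lceil(m+d)\log n\rceil$ and $R=n^{d/(2\alpha+d)}$. Uniformly over $MN\ge R$, we have $\E\,\cE(\hat f)=O\big(n^{-2\alpha/(2\alpha+d)}\log^3n\big)$.
\end{corollary}

\section{Proof overview}\label{sec:overview}

The zero function lies in $\cF$, and $\cE(f)\le\|f-f^*\|_\infty\le1$ on $\cF$. Hence the term $Ce^{-cL'}$ makes both theorems and Corollary~\ref{cor:source} trivial for bounded $L'$. \emph{From now on we assume that $L'$, and so $L$, exceeds a sufficiently large constant $C$.} In particular, $L\ge\max\{4,2/p\}$.

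\subsection{Approximation error}

Theorem~\ref{thm:app} is proved in four steps, which are carried out in Appendix~\ref{app:app}.

\itemst{Step 1: Expand the target in a single atom.} We multiply the B-spline by a cutoff. This gives one function $\Psi$ such that $f^*=\sum_\lambda a_\lambda\Psi\circ T_\lambda$ on all of $\cM$, with affine maps $T_\lambda$.

\itemst{Step 2: Threshold the coefficients.} About $2^{k_0d}$ terms give accuracy $2^{-k_0\alpha}$.

\itemst{Step 3: Compute the atom.} One network with bounded weights approximates $\Psi$ within $Ce^{-cL'}$.

\itemst{Step 4: Assemble the ConvResNeXt.} Each retained term gets a building block. A term at scale $2^{-k}$ uses an amount $C2^{2k/L}$ of the budget $R$. As we only need $k_0\le L/\alpha$, this is a constant on average.

\subsection{Estimation error}

The following lemma replaces $\cF$ by a finite set whose size does not depend on $M$ or $N$. Theorem~\ref{thm:est} then follows by a union bound (Appendix~\ref{app:est}).

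\begin{lemma}\label{lem:cover}
There is a set $\cG\subset\cF$ such that every $f\in\cF$ has $\|f-g\|_\infty\le4e^{-L}$ for some $g\in\cG$, and
\[
\log|\cG|\le Cw^2KL^2(KR)^{\frac L{L-2}}\log(wKLR).
\]
\end{lemma}

\begin{proof}
Fix $f\in\cF$ and put $b_j=\frac KL\sum_\ell\|W_\ell^{(j)}\|_\Fr^2$, so that $\sum_jb_j\le C_2$. Building block $j$ maps $0$ to $0$, and it is $b_j^{L/2}$-Lipschitz by \eqref{eq:conv} and the AM--GM inequality. So the Lipschitz constants of any set of residual blocks have product at most
\[
\prod_j\big(1+b_j^{L/2}\big)\le\prod_j(1+b_j)^{L/2}\le e^{C_2L/2}.
\]
Suppose that one building block $F$ is replaced by $F'$, where $\|F(z)-F'(z)\|_\Fr\le\eta\|z\|_\Fr$ for all $z$. The output on $\cM$ then changes by at most
\begin{equation}\label{eq:pert}
\Bout^{1/2}\,e^{C_2L/2}\,|\bar x|\,\eta\le(CKR)^{L/2}\eta .
\end{equation}
Below we only move weights toward zero. This preserves the norm constraints, so \eqref{eq:pert} can be applied repeatedly.

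\emph{Pruning.} Label the building blocks so that $b_1\ge b_2\ge\cdots$, which gives $b_j\le C_2/j$. Deleting all but the first $S$ of them changes the output by at most
\[
(CKR)^{L/2}\sum_{j>S}(C_2/j)^{L/2}\le(C'KR)^{L/2}S^{1-L/2},
\]
where $C'=CC_2$. This is at most $e^{-L}$ for $S=\lceil(e^2C'KR)^{L/(L-2)}\rceil$.

\emph{Rounding.} At most $J=2Sw^2KL$ weights remain, including those of $\Wout$, and each has size at most $(CKLR)^L$. Round them toward zero to multiples of $\xi>0$, one at a time. Every convolution has operator norm at most $\sqrt{C_2L}$, so for a kernel entry \eqref{eq:pert} applies with $\eta=\sqrt K\,\xi\,(C_2L)^{(L-1)/2}$. For an entry of $\Wout$, the output changes by at most $e^{C_2L/2}|\bar x|\xi$. The total change is thus at most $J(CKLR)^L\xi$, and we choose $\xi$ to make this equal to $e^{-L}$. Since $S\le C(KR)^2$, each rounded weight has at most $(wKLR)^{CL}$ possible values.

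\emph{Counting.} A residual block with no surviving building block is the identity. So the rounded function is determined by $\Wout$, the list of surviving building blocks in network order, and the places where that list is cut into residual blocks. There are therefore at most $2^S(wKLR)^{CLJ}$ rounded functions. Each $f\in\cF$ is within $2e^{-L}$ of its rounded function. For each rounded function that occurs, put into $\cG$ one $f\in\cF$ that produces it.
\end{proof}

\section{Discussions}\label{sec:dis}

The pruning step explains why chaining is unnecessary. At accuracy $\delta$, the number of blocks retained depends on $\delta$ through the factor $\delta^{-2/(L-2)}$, which is bounded over the whole relevant range $e^{-L}\le\delta\le1$. On that range $\cF$ behaves like a parametric class. Like the original theorem, our results concern a global minimizer and say nothing about how to find one. We do not claim that the powers of $w$, $K$ and $L$ are optimal.

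\appendix

\section{Proof of the approximation theory}\label{app:app}

In this appendix, $O(\cdot)$ hides only absolute constants.

\subsection{Expand the target in a single atom}

Let the rows of $\Pi\in\R^{d'\times D}$ be an orthonormal basis of the span of the centers $c_i$, so that $d'\le\min\{D,C_\cM\}$. Define
\[
v_i(x)=\frac{\Pi(x-c_i)}r,\qquad \chi(v)=\sigma(2-|v|^2)-\sigma(1-|v|^2),\qquad \Psi(u,v)=\psi(u)\chi(v).
\]
The cutoff $\chi$ takes values in $[0,1]$, equals $1$ for $|v|\le1$, and vanishes for $|v|^2\ge2$. (The projection $\Pi$ serves only to keep $D$ out of the constants.) Every $x\in\cM$ is within $r$ of a center, and hence of their span. Therefore
\[
|v_i(x)|^2\le|x-c_i|^2/r^2\le|v_i(x)|^2+1 .
\]
It follows that $\chi\circ v_i$ equals $1$ on $\operatorname{supp}\rho_i$ and $0$ on $\cM\setminus U_i$. With $g_i$ as in Definition~\ref{def:besov} for $f=f^*$, we get $f^*\rho_i=(g_i\circ\phi_i)(\chi\circ v_i)$ on all of $\cM$.

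Now expand each $g_i$ on $[0,1]^d\supset\phi_i(U_i)$ by Proposition~\ref{prop:dp}, and sum over $i$. Write $\lambda=(k,i,s)$, call $|\lambda|=k$ its level, and put $T_\lambda x=(2^k\phi_i(x)-s,\ v_i(x))$ and $\beta=\alpha-d/p>0$. Then, on $\cM$,
\begin{equation}\label{eq:expand}
f^*(x)=\sum_\lambda a_\lambda\Psi(T_\lambda x),\qquad
\|(a_\lambda)_{|\lambda|=k}\|_{\ell_p}\le C2^{-k\beta}.
\end{equation}
Level $k$ has at most $C2^{kd}$ indices, and at each $x$ at most $C$ of them have $\Psi(T_\lambda x)\ne0$. By the first of these facts, the bound in \eqref{eq:expand} for $p=\infty$ implies the bound for $p=2d/\alpha$ and $\beta=\alpha/2$. So we may assume $p<\infty$ in the rest of this appendix.

\subsection{Threshold the coefficients}

\begin{lemma}\label{lem:thr}
For every real $k_0\in[0,L/\alpha]$ there is a finite set $\Lambda$ of indices such that, for all $x\in\cM$,
\[
\sum_{\lambda\notin\Lambda}|a_\lambda|\Psi(T_\lambda x)\le C2^{-k_0\alpha},\qquad
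\sum_{\lambda\in\Lambda}2^{2|\lambda|/L}\le C2^{k_0d}.
\]
\end{lemma}

\begin{proof}
Keep every index of level $k\le k_0$. At a level $k>k_0$, keep those with
\[
|a_\lambda|>\tau_k:=2^{-k_0\alpha-(k-k_0)\beta/2}.
\]
The first sum is at most $C\sum_{k>k_0}\tau_k\le C2^{-k_0\alpha}$. By \eqref{eq:expand}, the number of indices kept at level $k>k_0$ is at most $C(2^{-k\beta}/\tau_k)^p=C2^{k_0d-(k-k_0)\beta p/2}$. We may assume $L\ge8/(\beta p)$, so the second sum is at most
\[
C\sum_{k\le k_0}2^{kd+2k/L}+C\sum_{k>k_0}2^{k_0d-(k-k_0)\beta p/2+2k/L}\le C2^{k_0d+2k_0/L}.
\]
Finally, $2k_0/L\le2/\alpha$.
\end{proof}

\subsection{Compute the atom}

A real number $z$ can be carried through a ReLU layer as the pair $\sigma(z),\sigma(-z)$. We do this without further comment.

\begin{lemma}\label{lem:atom}
There is a fully connected ReLU network $\tilde\Psi$ with $L'-1$ affine layers, width $O(dm+d')$, and weights and biases bounded by $C$, such that $0\le\tilde\Psi\le\Psi\le\tilde\Psi+Ce^{-cL'}$ on $\R^{d+d'}$.
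\end{lemma}

\begin{proof}
First clip the coordinates of $u$ to $[0,m+1]$ and those of $v$ to $[-2,2]$. This takes one ReLU layer and does not change $\Psi(u,v)$. By \eqref{eq:spline}, $\Psi$ can then be computed from affine maps, ReLUs and $m+d$ rounds of parallel multiplications: $m-1$ for the powers $\sigma(u_l-j)^m$, one for the squares $v_l^2$, and $d$ for the product of the $d+1$ factors. By the identity $4ab=(a+b)^2-(a-b)^2$, we can take all multiplications to be squarings. The computation stores $O(dm+d')$ numbers at a time, and all have size at most $H-1$ for some $H\le C$.

Let $\Delta(z)=2\sigma(z)-4\sigma(z-\frac12)$ be the tent map of $[0,1]$. The function $\omega(z)=z-z^2$ satisfies $\omega=(\Delta+\omega\circ\Delta)/4$, as one checks on each half of $[0,1]$. Iterating this identity gives
\[
\Big|z^2-\Big(z-\sum_{i=1}^{\nu}4^{-i}\Delta^{\circ i}(z)\Big)\Big|\le4^{-\nu}\qquad(0\le z\le1).
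\]
Apply this to $|z|/H$, keeping the current iterate and the partial sum in each layer. We get a network of width $O(1)$ and depth $\nu+O(1)$, with weights bounded by $C$, that squares numbers in $[-H,H]$ with error at most $H^24^{-\nu}$.

Use this network for every squaring. The exact computation has at most $C$ operations, each $C$-Lipschitz for arguments in $[-H,H]$. By induction over these operations, all errors are at most $\eta=C4^{-\nu}$, provided $\eta\le1$, which keeps all numbers in $[-H,H]$. Finally apply $\sigma(\cdot-\eta)$ to the output. The result satisfies $0\le\tilde\Psi\le\Psi\le\tilde\Psi+2\eta$ and has at most $(m+d)\nu+C$ layers. Take the largest $\nu$ for which this bound is at most $L'-1$, and fill up with identity layers. Then $\eta\le Ce^{-cL'}\le1$.
\end{proof}

\subsection{Assemble the ConvResNeXt}

\begin{lemma}\label{lem:block}
Let $h=\tilde\Psi$ or $h\equiv1$, and let $|\lambda|=k$. There is a building block whose kernels have Frobenius norm at most $C$, which reads only channel $1$ and writes only channel $2$, and which outputs $2^{-k}h(T_\lambda x)$ in entry $(1,2)$ when channel $1$ holds $\bar x$.
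\end{lemma}

\begin{proof}
Write $2^{-k}(T_\lambda x,1)=G\bar x$. The matrix $G$ has $d+d'+1$ rows, and $\|G\|_\Fr\le C$.

The first $L_0$ layers compute $G\bar x$ in row $1$. Each of them uses its last tap to shift a copy of $\bar x$ up by $K-1$ rows. So in row $1$, layer $\ell$ sees the coordinates $(\ell-1)(K-1)+1,\dots,\ell(K-1)+1$ of $\bar x$. It multiplies those not seen earlier by the matching columns of $G$, and adds them to a running sum carried by the first tap. Since $L_0(K-1)\ge D$, the sum is $G\bar x$ after $L_0$ layers. Each of these kernels has squared norm $O(d+d'+\|G\|_\Fr^2)$.

The other $L'-1$ layers use only the first tap, so they act on row $1$ as a fully connected network. We let them run the network for $h$, carrying along the last coordinate of $G\bar x$ and using it in place of the constant $1$ that multiplies the biases. A ReLU network without biases is positively homogeneous, so the output is $2^{-k}h(T_\lambda x)$. We have used $O(dm+d')$ channels, which is at most $w$ and also at most $C$. Hence these kernels too have norm at most $C$.
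\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
Let $k_0\in[0,L/\alpha]$, take $\Lambda$ from Lemma~\ref{lem:thr}, and put $g=\sum_{\lambda\in\Lambda}a_\lambda\tilde\Psi\circ T_\lambda$. Since $\tilde\Psi$ vanishes wherever $\Psi$ does, replacing $\Psi$ by $\tilde\Psi$ affects at most $C$ terms per level at each point. Also $|a_\lambda|\le C2^{-|\lambda|\beta}$, which is summable over the levels. Therefore
\[
\|g-f^*\|_\infty\le\epsilon:=C\big(2^{-k_0\alpha}+e^{-cL'}\big).
\]
The function $f_0=(g+\epsilon)/(1+2\epsilon)$ maps $\cM$ into $[0,1]$, and $\|f_0-f^*\|_\infty\le2\epsilon$.

This function is a sum of $|\Lambda|+1$ terms $a\,h\circ T_\lambda$ with $|a|\le C$, where the constant term has $h\equiv1$ and level $0$. For each term, take the block of Lemma~\ref{lem:block}, multiply its last kernel by $a$, and then multiply all its kernels by $(2^{|\lambda|}\Bout^{-1/2})^{1/L}$. The block now outputs $\Bout^{-1/2}a\,h(T_\lambda x)$, and the squared norms of its kernels sum to at most $CL\,2^{2|\lambda|/L}/(KR)$. No block alters channel $1$, so the outputs add up wherever the blocks are placed. Set all other building blocks to zero, and let $\Wout$ read entry $(1,2)$ with weight $\Bout^{1/2}$. This network computes $f_0$.

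By Lemma~\ref{lem:thr}, it uses at most $C2^{k_0d}$ building blocks, of total squared norm at most $CL\,2^{k_0d}/(KR)$. So there is a constant $C_*$ such that $f_0\in\cF$ whenever $C_*2^{k_0d}\le Q:=\min\{R,MN\}$. If $Q<C_*$, the zero function proves the theorem. Otherwise take
\[
k_0=\min\{L/\alpha,\ d^{-1}\log_2(Q/C_*)\}.
\]
Then $2^{-k_0\alpha}\le2^{-L}+CQ^{-\alpha/d}$, and $2^{-L}\le e^{-cL'}$ because $c\le1/2$.
\end{proof}

\section{Proof of the estimation theory}\label{app:est}

\subsection{A union bound for the logistic loss}

\begin{lemma}\label{lem:union}
Every measurable $f:\cM\to[0,1]$ satisfies $\cE(f)\le\|f-f^*\|_\infty^2$. If $\cG$ is a finite set of such functions, then with probability at least $1-e^{-t}$,
\[
|\cE_n(g)-\cE(g)|\le\tfrac12\cE(g)+\zeta\quad\text{for all }g\in\cG,\qquad
\text{where }\ \zeta=\frac{8(\log(2|\cG|)+t)}n .
\]
\end{lemma}

\begin{proof}
Let $Z=\cL(f(x),y)-\cL(f^*(x),y)$. Then $|Z|\le\|f-f^*\|_\infty\le1$, and
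\[
\E[e^{-Z}\mid x]=e^{-\cL(f(x),0)}+e^{-\cL(f(x),1)}=1 .
\]
With $\varphi(z)=e^{-z}-1+z$, this gives $\cE(f)=\E Z=\E\varphi(Z)$. The first claim follows, because $\varphi(z)\le z^2$ on $[-1,1]$.

Let $\theta=\pm1/8$. On $[-1,1]$ we have $\varphi(\theta z)\le\varphi(z)/16$. Indeed, both sides vanish at $0$ together with their derivatives, and the second derivatives satisfy $e^{-\theta z}/64\le e^{-z}/16$ since $e^{9/8}<4$. Hence
\[
\E e^{-\theta Z}=1-\theta\cE(f)+\E\varphi(\theta Z)\le\exp\big(-\theta\cE(f)+\cE(f)/16\big).
\]
By independence, $\exp\big(n\theta(\cE(f)-\cE_n(f))-n\cE(f)/16\big)$ has mean at most $1$. By Markov's inequality, it exceeds $2|\cG|e^t$ with probability at most $e^{-t}/(2|\cG|)$. Take a union bound over $f\in\cG$ and the two values of $\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

Add the function $f_0$ of Theorem~\ref{thm:app} to the set $\cG$ of Lemma~\ref{lem:cover}, and work on the event of Lemma~\ref{lem:union}. Let $\delta=4e^{-L}$, and choose $g\in\cG$ with $\|g-\hat f\|_\infty\le\delta$. The loss is $1$-Lipschitz and $\hat f$ minimizes $\cE_n$, so $\cE_n(g)\le\cE_n(f_0)+\delta$. Therefore
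\[
\cE(\hat f)\le\cE(g)+\delta\le2\cE_n(g)+2\zeta+\delta\le2\cE_n(f_0)+2\zeta+3\delta\le3\cE(f_0)+4\zeta+3\delta .
\]
Now bound $\cE(f_0)\le\|f_0-f^*\|_\infty^2$ by Theorem~\ref{thm:app}, and $\zeta$ by Lemma~\ref{lem:cover}. \qed

\subsection{Proof of Corollary~\ref{cor:source}}

Apply Theorem~\ref{thm:est} with $R=\kappa P^{1-2/(pL)}\in[1,\kappa P]$, and write $X=(A/n)^{2\gamma}=P^{-2\alpha/d}$. Considering the cases $X\ge e^{-L}$ and $X<e^{-L}$ separately, we find
\[
\min\{R,MN\}^{-2\alpha/d}\le X^{1-2/(pL)}\le e^{2/p}\big(X+e^{-L}\big).
\]
Next, the definitions of $A$, $\gamma$ and $P$ give
\[
w^2KL^2(\kappa K)^{\frac L{L-2}}\le A\Big(\frac{\kappa K^2}{wL}\Big)^{\frac L{L-2}}\le\Gamma A,
\qquad
\frac An\,P^{\frac{L-2/p}{L-2}}=X^{\frac{L-1}{L-2}}\le X .
\]
Together these show that $w^2KL^2(KR)^{L/(L-2)}/n\le\Gamma X$. The first also shows that $\Gamma A\ge1$. Since $\alpha>d/p$, we have $0<2\gamma<1$, and so
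\[
1/n\le n^{-2\gamma}\le(\Gamma A/n)^{2\gamma}\le\Gamma X .
\]
Taking $t=n^{1-2\gamma}$ gives the bound with high probability, and integrating over $t$ gives it in expectation. \qed

\end{document}
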